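# THE VALUE OF CENSORED PAIRS IN BIVARIATE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

An oracle who knows the censoring distribution can estimate the joint density of two right censored lifetimes with the sharp minimax constant after discarding every pair that contains a censored lifetime. This paper finds what is lost by doing so. The local minimax mean integrated squared error (MISE) is expanded to two terms, with and without the censored pairs. The setting is Sobolev perturbations of a pivotal density on the unit square, where the pivot and the censoring survival function are positive and Lipschitz, and the pivot satisfies a mild tail condition. The two expansions differ by an explicit functional. For twice differentiable perturbations, the censored pairs among $n$ subjects are worth $(c+o(1))n^{5/6}$ additional subjects, with an explicit $c$. To this order, the whole gain comes from singly censored pairs. If the pivot is smooth enough and the parameters of the class are known, an estimator that knows neither the pivot nor the censoring distribution attains both terms.

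*MSC2020 subject classifications:* Primary 62G07, 62N01; secondary 62C20.
*Keywords and phrases:* Deficiency, MISE, Pinsker constant, second-order minimax, survival analysis.

## 1. Introduction

Let $(X,Y)$ be lifetimes with joint density $f$, and let $(C,D)$ be censoring times independent of them, with survival function $S(x,y):=\mathbb P(C>x,D>y)$. We observe $n$ independent copies of
$$Z:=(V,W,\Delta,\Gamma):=(\min(X,C),\min(Y,D),I(X\le C),I(Y\le D))$$
and estimate $f$ on $R:=[0,1]^2$.

Efromovich (2022) extended to these data the sharp minimax theory of Pinsker (1980) and Efromovich and Pinsker (1982). For Sobolev smoothness $(m_X,m_Y)$ he showed that the local minimax MISE is asymptotically
$$P\,[d(f)/n]^{\alpha},\qquad d(f):=\int_R\frac fS,\quad \alpha:=\frac{2\beta}{2\beta+1},\quad \beta:=\frac{m_Xm_Y}{m_X+m_Y},\tag{1.1}$$
where $P$ is the Pinsker constant. He also showed that, when $S$ is known, the pairs with $\Delta\Gamma=1$ suffice to attain (1.1).

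The remaining pairs can make up most of a sample. How many more subjects must be enrolled to compensate for discarding them? This number is the deficiency in the sense of Hodges and Lehmann (1970), and (1.1) says only that it is $o(n)$. We find its leading term under Assumption 1 below.

Singly censored pairs have long been central to estimation of the bivariate survival function; see van der Laan (1996) and Ertefaie, Li and van der Laan (2026). For a univariate density, Efromovich (2024) observed that censored observations are informative at low frequencies and proposed to aggregate them there with uncensored ones. To find the deficiency, however, one needs the second terms of two minimax risks, each taken over all estimators.

Second-order minimax results with a parametric leading term are given in Golubev and Levit (1996) and Dalalyan, Golubev and Tsybakov (2006). Belitser and Levit (1995) refined Pinsker's bound by means of the van Trees inequality. The closest expansion to ours is that of Allard (2025), who found the boundary term in Pinsker's theorem for Gaussian white noise in dimension at least three. His comparison of linear and nonlinear risks has relative error of order $(\ln N/N)^{1/2}$, where $N$ is the number of estimated coefficients. In the isotropic planar case this exceeds the term we seek. Our model has two further difficulties: it is not Gaussian, and its information operator does not commute with the Sobolev weights.

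The idea behind the answer is as follows. Pinsker's estimator uses the Fourier frequencies $(i,j)$ in a region with sides $J_X$ and $J_Y$, and (1.1) is proportional to the area of that region. A pair with $X$ observed and $Y$ censored is informative for every $i$, but only for small $j$. Such pairs therefore act along one edge of the region and reduce the MISE by a multiple of $J_X/n$. The main work is to prove that no estimator gains more.

Section 2 gives the lower bounds. Section 3 gives matching oracle-estimators and the deficiency. Section 4 treats unknown $S$, Section 5 presents an example, and proofs are in Section 6.

We use the following notation. The norm and inner product of $L_2(R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Set $\varphi_0:=1$ and $\varphi_i(x):=\sqrt2\cos(\pi ix)$ for $i\ge1$. Fix positive integers $m_X,m_Y$ and $Q>0$. For $k=(i,j)$ set
$$\varphi_k(x,y):=\varphi_i(x)\varphi_j(y),\qquad a_k:=1+(\pi i)^{2m_X}+(\pi j)^{2m_Y}.$$
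Every object labeled $X$ has a mirror image labeled $Y$, obtained by interchanging the two coordinates. For $h>0$, Pinsker's weights and cutoffs are
$$b_k:=\min(1,h a_k^{1/2}),\qquad \lambda_k:=1-b_k,\qquad J_X:=\pi^{-1}h^{-1/m_X}.$$
Put $N:=J_XJ_Y$, $J_+:=\max(J_X,J_Y)$ and $J_-:=\min(J_X,J_Y)$. Further, set
$$\ell(u,v):=\big(1-(u^{2m_X}+v^{2m_Y})^{1/2}\big)_+^2,\qquad \omega:=\int_R\ell,\qquad w_X:=\int_0^1(1-u^{m_X})^2du,$$
$$h_n(d):=\Big[\frac{\omega d}{2\beta\pi^2Qn}\Big]^{\alpha/2},\qquad P:=(2\beta+1)Q\Big[\frac{\omega}{2\beta\pi^2Q}\Big]^{\alpha}.$$
The function $h\mapsto Qh^2+\omega dN/n$ is minimized at $h_n(d)$, and at that point
$$Qh^2+\omega dN/n=P(d/n)^\alpha=\omega dN/(\alpha n).\tag{1.2}$$
Finally, write $\bar f(x,t):=\int_t^\infty f(x,y)dy$. The pivotal density is $f_0$, and $d_0:=d(f_0)$, $h_n:=h_n(d_0)$. For $h\asymp h_n$ we have $N\asymp nh^2$ and
$$J_-\asymp n^\gamma,\qquad \gamma:=\frac{\min(m_X,m_Y)}{2m_Xm_Y+m_X+m_Y}\le\frac14.\tag{1.3}$$

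**Assumption 1.** *The variables $C$ and $D$ have no atoms. The functions $f_0$ and $S$ are positive and Lipschitz on $R$, and the marginal densities of $f_0$ are bounded on $[0,1]$. For some $c_0$, the inequality $f_0(x,y)\le c_0\bar f_0(x,1)$ holds for all $x\ge0$ and $y\le1$, and so does its mirror image.*

The last condition says that the conditional hazard of either lifetime, given the other, is bounded on $[0,1]$. The pair $(C,D)$ need not have a joint density, so $C=D$ is allowed.

## 2. Second-order lower bounds

Let $n^{-1/5}\le\delta_n\to0$. Introduce the class of densities on $[0,\infty)^2$
$$\mathcal F_n:=\Big\{f:\ |f-f_0|\le\delta_nf_0,\ \ \sum_ka_k\langle f-f_0,\varphi_k\rangle^2\le Q\Big\}.$$
The class of Efromovich (2022) also fixes both marginals, and fixes $f$ outside $R$ and near its boundary. We drop these restrictions, because they tell the oracle part of what censored pairs would reveal. Our expansions are for $\mathcal F_n$.

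As in that paper, the MISE is normalized by the coefficient of difficulty $d(f)$. Set
$$\mathcal R_n:=\inf_{\tilde f}\sup_{f\in\mathcal F_n}[d_0/d(f)]^\alpha\,\mathbb E_f\|\tilde f-f\|^2.\tag{2.1}$$
The infimum is over all oracle-estimators, which may use $Z_1,\dots,Z_n$, $S$ and $\mathcal F_n$. Define $\mathcal R_n^u$ in the same way when every observation with $\Delta\Gamma=0$ is replaced by a blank.

The second terms involve two functionals and their mirror images:
$$\kappa_X:=\frac14\int_0^1\Big[\frac{f_0(x,0)}{S(x,0)}+\frac{f_0(x,1)}{S(x,1)}\Big]dx,$$
$$e_X:=\int_Rf_0^2(x,y)\Big[\int_0^y\frac{-\partial_tS(x,t)}{S^2(x,t)\,\bar f_0(x,t)}\,dt\Big]dxdy.\tag{2.2}$$
We call $e_X$ the *coefficient of recovery*. It is positive if and only if $\mathbb P(D\le1)>0$. Set
$$\kappa(h):=w_X\kappa_XJ_X+w_Y\kappa_YJ_Y,\qquad e(h):=w_Xe_XJ_X+w_Ye_YJ_Y.$$
In the theorems and the corollary, cutoffs are evaluated at $h_n$.

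**Theorem 1 (Lower bounds).** *Under Assumption 1,*
$$\mathcal R_n^u\ge P(d_0/n)^\alpha+n^{-1}[\kappa(h_n)+o(J_+)],\tag{2.3}$$
$$\mathcal R_n\ge P(d_0/n)^\alpha+n^{-1}[\kappa(h_n)-e(h_n)+o(J_+)].\tag{2.4}$$

The term $\kappa(h_n)$ is a boundary effect common to both experiments. The term $e(h_n)$ is the contribution of the censored pairs.

## 3. Oracle-estimators and the deficiency

Fix $\epsilon>0$ such that the following quantities lie in $[2\epsilon,1/(2\epsilon)]$: the numbers $d_0$ and $\mathbb P_{f_0}(V>1,W>1)$, the values of $f_0$ on $R$, and the values of $\bar f_0(\cdot,1)$ and its mirror image on $[0,1]$. Assumption 1 makes this possible.

A *working model* $p$ consists of a function $p$ on $R$ and two tail functions $\tau_X,\tau_Y$ on $[0,1]$, all with values in $[\epsilon,1/\epsilon]$. For large $n$, each $f\in\mathcal F_n$ defines a working model with $\tau_X=\bar f(\cdot,1)$. Let $\mathrm{dist}(p,p')$ be the sum of the $L_2$-distances between the three components. Set
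$$\mu_k(x,t):=\mu_k^p(x,t):=\frac{\int_t^1\varphi_k(x,y)p(x,y)dy}{\int_t^1p(x,y)dy+\tau_X(x)},\qquad (x,t)\in R,$$
and extend $\mu_k$ and $\varphi_k$ by zero outside $R$.

For a bounded function $\rho$ on $R$, which stands for $1/S$, define
$$U_k[\rho]:=\Delta\Gamma\,(\varphi_k\rho)(V,W),$$
$$A_k^X[\rho]:=\Delta\Big\{(\mu_k\rho)(V,0)-\Gamma(\mu_k\rho)(V,W)+\int_0^W\rho(V,t)\,\partial_t\mu_k(V,t)dt\Big\},$$
$$\psi_k[\rho]:=U_k[\rho]+A_k^X[\rho]+A_k^Y[\rho].\tag{3.1}$$
The argument is omitted when $\rho=1/S$. The sample mean of $U_k$ is the oracle's Fourier estimate in Efromovich (2022). Each added term is a univariate augmentation of Robins and Rotnitzky (1992), applied conditionally on the observed lifetime.

Use the first $n_0:=\lceil n^{1/2}\rceil$ subjects as a pilot sample. Let $\tilde d$ be the pilot mean of $\Delta\Gamma I((V,W)\in R)/S^2(V,W)$, truncated to $[\epsilon,1/\epsilon]$. With weights $\lambda_k$ evaluated at $h_n(\tilde d)$ and with working model $f_0$, set
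$$\tilde f:=f_0+\sum_k\lambda_k\Big[\frac1{n-n_0}\sum_{l>n_0}\psi_k(Z_l)-\langle f_0,\varphi_k\rangle\Big]\varphi_k.$$
Let $\tilde f^u$ be the same estimator with $U_k$ in place of $\psi_k$.

**Theorem 2 (Oracle's upper bounds).** *Under Assumption 1, relations (2.3) and (2.4) hold with equality. They are attained by $\tilde f^u$ and $\tilde f$, respectively. In particular,*
$$\mathcal R_n^u-\mathcal R_n=n^{-1}[w_Xe_XJ_X+w_Ye_YJ_Y+o(J_+)].$$

**Corollary 1 (Deficiency).** *Let Assumption 1 hold. Let $n^*\ge n$ be the smallest number of subjects whose uncensored pairs give a minimax risk (2.1), over the same class $\mathcal F_n$, of at most $\mathcal R_n$. Then*
$$n^*-n=\frac{n}{\omega d_0}\Big[\frac{w_Xe_X}{J_Y}+\frac{w_Ye_Y}{J_X}\Big]+o(n^{1-\gamma}).\tag{3.2}$$

Suppose that both lifetimes can be censored in $[0,1]$. Then the deficiency has exact order $n^{1-\gamma}$. This is $n^{3/4}$ for $m_X=m_Y=1$ and $n^{5/6}$ for $m_X=m_Y=2$.

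The theorem also ranks the three kinds of censored pairs. The statistic $\psi_k$ vanishes when $\Delta=\Gamma=0$, so the oracle can discard doubly censored pairs even at second order. If $m_X<m_Y$, then $J_Y=o(J_X)$, and the proof shows that $A_k^Y$ may be omitted as well. In that case the only censored pairs that matter are those in which the less smooth coordinate is observed.

## 4. Data-driven estimation

We now remove the knowledge of $S$ and $f_0$. For a subsample of size $r$, let $\hat S^{V,W}$ be the maximum of $\epsilon$ and the empirical survival function of $(V,W)$. Following the hazard construction of Efromovich (2022), estimate $1/S$ by $\hat\rho:=\exp(\hat H)$, where
$$\hat H(x,y):=\frac1r\sum_l\Big[\frac{(1-\Delta_l)I(V_l\le x)}{\hat S^{V,W}(V_l,0)}+\frac{(1-\Gamma_l)I(V_l>x,W_l\le y)}{\hat S^{V,W}(x,W_l)}\Big].\tag{4.1}$$

Compute $\hat\rho$ from one half of the pilot sample. From the other half compute:

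- the mean $\hat d$ of $\Delta\Gamma I((V,W)\in R)\hat\rho^2(V,W)$;
- the histogram $p$ of $(V,W)$ on $R$ with weights $\Delta\Gamma\hat\rho(V,W)$;
- the histogram $\tau_X$ of $V$ on $[0,1]$ with weights $\Delta I(W>1)\hat\rho(V,1)$, and its mirror image $\tau_Y$.

Use $\lceil\ln n\rceil$ bins per axis, and truncate all these estimates to $[\epsilon,1/\epsilon]$. Put $h:=h_n(\hat d)$. Set $\hat\lambda_k:=1$ if $a_k\le1/h$, and $\hat\lambda_k:=\lambda_k$ otherwise.

Split the remaining subjects into two equal parts, dropping one subject if necessary. As in Schick (1986), let $\hat\rho_{(l)}$ be computed from the part that does not contain subject $l$. With $n_1$ the total size of the two parts, define
$$\hat f:=\sum_k\hat\lambda_k\Big[\frac1{n_1}\sum_l\psi_k[\hat\rho_{(l)}](Z_l)\Big]\varphi_k.$$

**Theorem 3 (Data-driven estimator).** *Let Assumption 1 hold and let $\sum_ka_k^3\langle f_0,\varphi_k\rangle^2<\infty$. Then*
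$$\sup_{f\in\mathcal F_n}[d_0/d(f)]^\alpha\,\mathbb E_f\|\hat f-f\|^2=P(d_0/n)^\alpha+n^{-1}[\kappa(h_n)-e(h_n)+o(J_+)].$$

For such pivots, knowing $S$ has no value at second order, while the censored pairs retain their full value. The estimator uses $(m_X,m_Y,Q)$ and $\epsilon$. We do not claim second-order adaptation to these parameters.

## 5. Example

Under the pivot, let $X,Y,C,D$ be independent and exponential with a common rate $r$. Three quarters of the pairs then contain a censored lifetime. Direct integration gives
$$d_0=r^2,\qquad \kappa_X=\kappa_Y=r^2/2,\qquad e_X=e_Y=r^2[2r-1+\exp(-2r)]/4.$$
For $r\ge3/2$ we have $e_X>\kappa_X$. The second term is then positive without the censored pairs and negative with them, so the two minimax risks eventually lie on opposite sides of Pinsker's bound.

Now take $r=1$ and $m_X=m_Y=2$. Then $w_X=8/15$ and $\omega\approx0.309$, and the leading term of $(n^*-n)/n$ is approximately $1.54\,(Qn)^{-1/6}$. For $Q=100$ it is about 15% at $n=10^4$ and about 7% at $n=10^6$. These figures are values of the leading term, not finite-sample bounds. They show how slowly the relative loss vanishes.

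## 6. Proofs

Below, $c$ denotes positive constants and $n$ is large. Estimates are uniform over $f\in\mathcal F_n$, over working models, and over $h$ within fixed multiples of $h_n$. The Hilbert–Schmidt and trace norms are $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$, and $[\cdot,\cdot]$ is the commutator. Matrix entries refer to the basis $\{\varphi_k\}$. The operators $A,B,\Lambda$ are diagonal with entries $a_k,b_k,\lambda_k$. When convenient, arrays indexed by $k$ are extended evenly to $\mathbb Z^2$.

The weights vanish outside the box $\mathcal B:=\{0\le i<J_X,\ 0\le j<J_Y\}$. We repeatedly use $N^{1/2}\le J_+$ and
$$\sum_{\mathcal B}a_k^{-1/2}\le cN^{1/2},\qquad \sum_{\mathcal B}|x_k|=o(N^{1/2})\ \text{ for each fixed square-summable }(x_k).\tag{6.1}$$
The first relation follows from $a_k\ge c(1+i)(1+j)$. For the second, apply the Cauchy–Schwarz inequality outside a large finite set.

An operator is called *$X$-fibered* if it has the form $g\mapsto\int_0^1u(x,y,y')g(x,y')dy'$ with bounded $u$. One such operator is the symmetric $G_X$ defined by
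$$\langle G_Xg,g\rangle:=\int_R\Big[\int_t^1g(x,y)f_0(x,y)dy\Big]^2\,\frac{\partial_t(1/S)(x,t)}{\bar f_0(x,t)}\,dxdt.$$

We begin with the sums that produce the two edge terms.

**Lemma 1.** *We have*
$$\sum_k\lambda_k^2\int_R\frac fS\varphi_k^2=\omega d(f)N+\kappa(h)+o(J_+),\tag{6.2}$$
$$\sum_k\lambda_k^2(G_X)_{kk}=J_X[w_Xe_X+o(1)].\tag{6.3}$$

**Proof.** Put $\ell_{ij}:=\ell(i/J_X,j/J_Y)$. Then $|\lambda_k^2-\ell_k|\le2ha_k^{-1/2}$. By (6.1), we may replace $\lambda_k^2$ by $\ell_k$ in (6.2). Set $s_{ij}:=\int_R(f/S)\cos(2\pi ix)\cos(2\pi jy)$. The sum becomes
$$\frac14\sum_{(i,j)\in\mathbb Z^2}\ell_{ij}\,(s_{00}+s_{0j}+s_{i0}+s_{ij}).$$

The function $\ell$ is Lipschitz, has compact support, and is continuously differentiable away from the origin. The midpoint rule therefore gives $\frac14\sum\ell_{ij}=N[\omega+o(1/J_-)]$. This handles the term $s_{00}=d(f)$. The term $s_{ij}$ contributes $o(N^{1/2})$ for $f=f_0$ by (6.1), and Bessel's inequality shows that a general $f$ changes it by $O(\delta_nN^{1/2})$.

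The term $s_{0j}$ contributes $\frac14J_X\int_R(f/S)(x,y)\,q(y)dxdy$, where
$$q(y):=\sum_{j\in\mathbb Z}q_j\cos(2\pi jy),\qquad q_j:=J_X^{-1}\sum_{i\in\mathbb Z}\ell_{ij}.$$
Here $\sum q_j^2\le cJ_Y$ and $\sum(q_{j+1}-q_j)^2\le c/J_Y$. By Parseval's identity,
$$\int_0^1[1+J_Y^2\sin^2(\pi y)]q^2(y)dy\le cJ_Y.$$
Hence $\int_0^1|q|\le c$, and $\int_t^{1-t}|q|\to0$ for each $t\in(0,1/2)$. Also $q(y)=q(1-y)$ and $\int_0^1q=q_0\to2w_X$. Since $f_0/S$ is continuous and $f-f_0$ is uniformly small, the contribution is $J_X[w_X\kappa_X+o(1)]$. The term $s_{i0}$ is its mirror image, and (6.2) follows.

Next, $(G_X)_{kk}=\int_0^1\varphi_i^2(x)g_j(x)dx$ for nonnegative functions $g_j$, and Parseval's identity gives $\sum_j\int g_j=e_X$. For fixed $j$, the Riemann–Lebesgue lemma yields
$$J_X^{-1}\sum_i\lambda_{ij}^2\int\varphi_i^2g_j\to w_X\int g_j.$$
The left side is at most $c\int g_j$, so dominated convergence proves (6.3). ∎

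The next lemma constructs a least favorable extension of a perturbation beyond $R$. Let $M$ be multiplication by $S/f_0$ on $L_2(R)$.

**Lemma 2.** *There is a linear extension $g\mapsto g^*$ from $R$ to $[0,\infty)^2$ with $|g^*|\le c_1\|g\|_\infty f_0$ and the following properties. The score $s_g:=\mathbb E_{f_0}\{(g^*/f_0)(X,Y)\mid Z\}$ satisfies*
$$\mathbb E_{f_0}s_g^2=\langle\mathcal Ig,g\rangle,\qquad \mathcal I=M+\mathcal I_X+\mathcal I_Y+\mathcal I_0.$$
*All four summands are nonnegative, $\mathcal I_X$ is $X$-fibered, $\mathcal I_Y$ is $Y$-fibered, and $\mathcal I_0$ has finite trace. Moreover,*
$$\mathcal I^{-1}-(M^{-1}-G_X-G_Y)\ \text{ is Hilbert–Schmidt.}\tag{6.4}$$

**Proof.** Take $g^*:=z_X(x)f_0(x,y)$ for $x\le1<y$, the mirror image for $y\le1<x$, and $g^*:=0$ for $x,y>1$.

To choose $z=z_X(x)$, fix $x\le1$ and suppress it from the notation. Put
$$v:=g(x,\cdot),\qquad \tau:=\bar f_0(1),\qquad u(t):=\Big[\int_t^1v+\tau z\Big]\Big/\bar f_0(t).$$
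Observations with $\Delta=1$ and $V=x$ contribute to $\mathbb E_{f_0}s_g^2$ the density
$$\mathcal Q(v,z):=\int_0^1\frac{v^2S}{f_0}-\int_0^1u^2\bar f_0\,dS+\tau z^2S(1).$$
The three terms correspond to $Y$ observed in $[0,1]$, $Y$ censored in $[0,1]$, and $W>1$. Let $z$ minimize this quadratic, whose leading coefficient is at least $\tau S(1)\ge c$. Then $z$ is the integral of $v$ against a uniformly bounded function. Consequently $\int_0^1\min_z\mathcal Q\,dx=\langle(M+\mathcal I_X)g,g\rangle$ with a nonnegative $X$-fibered $\mathcal I_X$. The mirror construction gives $\mathcal I_Y$.

It remains to consider the event that neither lifetime is observed to fall in $[0,1]$.

- If $V,W\le1$, the score is an average of $g^*/f_0$ over a quadrant whose probability is bounded below.
- If $V\le1<W$, the score is $\mathbb E_{f_0}\{z_X(X)I(X\le1)\mid Z\}$. By Assumption 1, the conditional density of $X$ on $[0,1]$ is at most $c_0$. The mirror case is the same.
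- If $V,W>1$, the score is zero.

Thus on this event $s_g=\langle\phi_Z,g\rangle$ with $\|\phi_Z\|\le c$, and its contribution $\mathcal I_0$ has finite trace.

We now show that
$$(M+\mathcal I_X)^{-1}=M^{-1}-G_X.\tag{6.5}$$
The computation is a form of the hazard representation of Fisher information in Efron and Johnstone (1990). The map $(v,z)\mapsto(u(0),u')$ is a bijection onto $\mathbb R\times L_2[0,1]$. Since $v=f_0u-\bar f_0u'$, we have $v^2/f_0=-(\bar f_0u^2)'+(\bar f_0u')^2/f_0$. Integration by parts gives
$$\mathcal Q(v,z)=S(0)\bar f_0(0)u^2(0)+\int_0^1S\,(\bar f_0u')^2/f_0.$$
For $\varphi\in L_2[0,1]$ set $\mu(t):=[\int_t^1\varphi f_0]/\bar f_0(t)$. Then
$$\int_0^1v\varphi=\bar f_0(0)\mu(0)u(0)+\int_0^1(\mu-\varphi)\bar f_0u'.$$
Maximizing over $u(0)$ and $u'$, we get
$$\sup_{v,z}\Big\{2\int_0^1 v\varphi-\mathcal Q(v,z)\Big\}=\frac{\bar f_0(0)\mu^2(0)}{S(0)}+\int_0^1\frac{(\varphi-\mu)^2f_0}{S}=\int_0^1\frac{\varphi^2f_0}S-\int_0^1\mu^2\bar f_0\,d(1/S).$$
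The last step uses $(\varphi-\mu)^2f_0=\varphi^2f_0+(\bar f_0\mu^2)'$ and $\mu(1)=0$. Integration over $x$ proves (6.5).

By (6.5) and its mirror image,
$$\mathcal I(M^{-1}-G_X-G_Y)=\mathrm{Id}-\mathcal I_YG_X-\mathcal I_XG_Y+\mathcal I_0(M^{-1}-G_X-G_Y).$$
The product of an $X$-fibered and a $Y$-fibered operator has a bounded kernel on $R\times R$, so it is Hilbert–Schmidt. Since $\mathcal I\ge M\ge c\,\mathrm{Id}$, this proves (6.4). ∎

For uncensored pairs alone we instead take $g^*:=gI_R$ and $\mathcal I:=M$. If $\int_Rg=\int_RgS=0$, then the probability of a blank is unchanged. The score $s_g$ equals $g/f_0$ on uncensored pairs in $R$ and vanishes otherwise, so again $\mathbb E_{f_0}s_g^2=\langle\mathcal Ig,g\rangle$.

In either experiment, set
$$K:=\mathcal I^{-1},\qquad T:=(\Lambda B^{-1})^{1/2},\qquad \Sigma:=TKT,\qquad \Theta:=\Sigma-\Sigma(\Sigma+K)^{-1}\Sigma.$$
Then $\Sigma$ has finite rank and $0\le\Theta\le K$. The operator $\Theta$ is the posterior covariance for a Gaussian prior with covariance $\Sigma$ and noise with covariance $K$. The following lemma shows that the off-diagonal entries of $K$ do not affect its trace at our precision.

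**Lemma 3.** *In both experiments, $\operatorname{tr}\Theta=\sum_k\lambda_kK_{kk}+o(J_+)$.*

**Proof.** Put $E:=\Lambda K-B\Sigma$. Completing the square gives
$$B\Sigma B+\Lambda K\Lambda=\Theta+E(\Sigma+K)^{-1}E^*.$$
The left side has trace $\sum\lambda_kK_{kk}$. Since $\Sigma+K\ge c(T^2+\mathrm{Id})=cB^{-1}$, the last term has trace at most $c\|EB^{1/2}\|_{HS}^2$.

Write $b_k=\sin^2\vartheta_k$ with $\vartheta_k\in[0,\pi/2]$. Then
$$(EB^{1/2})_{kk'}=K_{kk'}\cos\vartheta_k\,\sin(\vartheta_{k'}-\vartheta_k).$$
On $[0,\pi/2]$ we have $\cos\vartheta\le2\cos((\vartheta+\vartheta')/2)$, and hence
$$\cos\vartheta\,|\sin(\vartheta'-\vartheta)|\le2|\sin\vartheta'-\sin\vartheta|.$$
Using $[B^{1/2},K]=-K[B^{1/2},\mathcal I]K$, we conclude that
$$0\le\sum_k\lambda_kK_{kk}-\operatorname{tr}\Theta\le c\|[B^{1/2},\mathcal I]\|_{HS}^2.\tag{6.6}$$
We treat the summands of $\mathcal I$ in turn. The summand $\mathcal I_0$ contributes $O(1)$.

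For $M$, put $u_i:=\min(1,|i|/J_X)$ and $v_j:=\min(1,|j|/J_Y)$. Then $b_k^{1/2}$ is the minimum of 1 and the $\ell_4$-norm of $(h^{1/2},u_i^{m_X/2},v_j^{m_Y/2})$. Its differences between neighboring points of $\mathbb Z^2$ are therefore uniformly $o(1)$. The sum of their squares is at most
$$c(J_Y/J_X+J_X/J_Y)\ln n=o(J_+).$$
Identify $L_2(R)$ with the functions on the torus $[-1,1]^2$ that are even in each coordinate. The even extension of $S/f_0$ is Lipschitz, so its Fourier coefficients satisfy $\sum_\nu|\nu|^2|M_\nu|^2<\infty$. Telescoping along lattice paths gives
$$\|[B^{1/2},M]\|_{HS}^2\le\sum_{\nu\in\mathbb Z^2}|M_\nu|^2\sum_{k\in\mathbb Z^2}(b_{k+\nu}^{1/2}-b_k^{1/2})^2=o(J_+).$$

Finally, let $F$ be $X$-fibered with kernel $u$. The diagonal operator $\mathrm{Id}-B^{1/2}$ is a contraction supported on $\mathcal B$. Parseval's identity in the second coordinate gives
$$\|[B^{1/2},F]\|_{HS}^2\le2\sum_{k\in\mathcal B}\big(\|F\varphi_k\|^2+\|F^*\varphi_k\|^2\big)\le cJ_X\int_{[0,1]^3}u^2.$$
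If $u$ is a fixed product of three cosines, the commutator has $O(J_X)$ nonzero entries, and they are uniformly $o(1)$. Such products span a dense subspace of $L_2([0,1]^3)$. Hence $\|[B^{1/2},F]\|_{HS}^2=o(J_X)$ for every fixed $u$. This covers $\mathcal I_X$ and, by symmetry, $\mathcal I_Y$. ∎

Shrinking a Gaussian prior until it lies in the ellipsoid with high probability would cost more than $N^{1/2}$ in the trace, which is too much when $m_X=m_Y$. We concentrate it on a thin shell instead.

**Lemma 4.** *Let $\xi$ be standard normal in a Euclidean space of dimension at most $cN$. Let $\Omega$ be a nonnegative matrix of bounded norm with $\operatorname{tr}\Omega\asymp N$. Let $\varrho$ be a norm with $\varrho(x)\le c|x|$ and $\mathbb P(\varrho(\xi)>1/2)=o(N^{-2})$. Then there is an even probability density, with a Lipschitz square root and support in*
$$\{x:\ \langle\Omega x,x\rangle\le\operatorname{tr}\Omega,\ \varrho(x)\le1\},$$
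*whose Fisher information matrix $\mathcal J$ satisfies $\|\mathcal J-\mathrm{Id}\|_{tr}=o(N^{1/2})$.*

**Proof.** Set $\sigma^2:=2\operatorname{tr}\Omega^2\asymp N$ and $q(x):=(\langle\Omega x,x\rangle-\operatorname{tr}\Omega)/\sigma$. By Lyapunov's theorem, $q(\xi)$ converges in distribution to a standard normal variable $q_\infty$. Also $\mathbb E|\nabla q(\xi)|^2=2$.

Fix $t>0$ and a nonzero smooth function $\phi$ with compact support in $(-t,0)$. Put $\chi:=\phi(q)$, and consider the density proportional to $\chi^2$ times the normal density. Gaussian integration by parts gives
$$\mathcal J=\frac{\mathbb E(2\nabla\chi-\chi\xi)^{\otimes2}}{\mathbb E\chi^2}=\mathrm{Id}+\frac{4\mathbb E(\nabla\chi)^{\otimes2}-\mathbb E\nabla^2(\chi^2)}{\mathbb E\chi^2}.\tag{6.7}$$
The denominator has a positive limit, and
$$\nabla^2(\chi^2)=2\sigma^{-1}(\phi^2)'(q)\,\Omega+(\phi^2)''(q)(\nabla q)^{\otimes2}.$$
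The terms of (6.7) that contain $(\nabla q)^{\otimes2}$ have trace norm bounded by a constant $c_t$. For the remaining term,
$$\frac{\mathbb E(\phi^2)'(q(\xi))}{\mathbb E\phi^2(q(\xi))}\to\frac{\mathbb E\,q_\infty\phi^2(q_\infty)}{\mathbb E\phi^2(q_\infty)}\in[-t,0].$$
Thus $\|\mathcal J-\mathrm{Id}\|_{tr}\le ctN^{1/2}+c_t$ for large $n$.

Now multiply $\chi$ by $\min(1,(2-2\varrho)_+)$. This changes $\chi$ only where $\varrho>1/2$. Both before and after the change, $|2\nabla\chi-\chi x|\le c_t(1+|x|)$. By the Cauchy–Schwarz inequality, the first numerator in (6.7) changes by $o(1)$ in trace norm, while the denominator changes by $o(N^{-2})$. The bound on $\mathcal J$ therefore persists, and the support is as required. Let $t\to0$ sufficiently slowly. ∎

**Proof of Theorem 1.** We treat both experiments together. Let $h\in(0,1]$ minimize the continuously differentiable function
$$\Phi(h):=nQh^2+\sum_k\lambda_k^2K_{kk}.$$
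Since $K_{kk}\asymp1$, we have $h\asymp h_n$. By Lemma 1, (6.1) and (6.4),
$$\Phi(h)=nQh^2+\omega d_0N+\kappa(h)-e(h)+o(J_+),$$
with $e(h)$ omitted for uncensored pairs alone. This expansion holds uniformly over $h\asymp h_n$, so the minimizer satisfies $h/h_n\to1$. In view of (1.2), it suffices to prove that $n$ times the minimax risk is at least $\Phi(h)-o(J_+)$.

The equation $\Phi'(h)=0$ gives
$$nQh^2=\sum_kb_k\lambda_kK_{kk},\qquad \Phi(h)=\sum_k\lambda_kK_{kk}.\tag{6.8}$$

*The prior.* Let $\mathcal H$ be the span of the $\varphi_k$ with $\lambda_k>0$. The operator $\Sigma$ is invertible on $\mathcal H$. For $x\in\mathcal H$ put $g_x:=n^{-1/2}\Sigma^{1/2}x$. Let $\mathcal E\subset\mathcal H$ be the subspace, of codimension at most 3, on which
$$\int g_x^*=\int_Rg_xS=\int_Rg_x/S=0.$$
By (6.8), the operator $h^2\Sigma^{1/2}A\Sigma^{1/2}$ has trace $nQh^2$. Its norm equals that of $(B\Lambda)^{1/2}K(B\Lambda)^{1/2}$ and is bounded. Its compression $\Omega$ to $\mathcal E$ therefore satisfies
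$$nQh^2-c\le\operatorname{tr}\Omega\le nQh^2.$$
In particular, $\langle\Omega x,x\rangle\le\operatorname{tr}\Omega$ implies $\langle Ag_x,g_x\rangle\le Q$.

Set $\varrho(x):=c_1n^{1/5}\|g_x\|_\infty$. At any point of $R$, the value of $g_x$ is a linear functional of $x$. By (6.1), its squared norm is at most
$$cn^{-1}\sum_k\lambda_k/b_k\le cN^{1/2}/(nh)\le cn^{-1/2}.$$
Hence $\varrho(x)\le c|x|$. The cosine polynomial $g_x$ has degree at most $n$. By Bernstein's inequality, its supremum norm is at most twice its maximal modulus on a grid of $cn^2$ points. Consequently
$$\mathbb P(\varrho(\xi)>1/2)\le cn^2\exp(-n^{1/10}/c).$$
Lemma 4 now supplies a prior on $\mathcal E$. On its support, $f_x:=f_0+g_x^*$ belongs to $\mathcal F_n$ and has $d(f_x)=d_0$.

*The Bayes risk.* The likelihood ratio of one observation is $1+s_{g_x}$. It is affine in $x$, and $|s_{g_x}|\le n^{-1/5}$. Since the prior is even, the prior mean of $1/(1+s_{g_x})$ is at most $1/(1-n^{-2/5})$. Let $F$ be the restriction of $\Sigma^{1/2}$ to $\mathcal E$. The prior mean $\bar{\mathcal I}$ of the sample's information matrix then satisfies
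$$\bar{\mathcal I}\le(1-n^{-2/5})^{-1}F^*\mathcal IF.$$

The matrix van Trees inequality (see Gill and Levit (1995)) states that the Bayes mean squared error matrix of any estimator of $x$ is at least $(\mathcal J+\bar{\mathcal I})^{-1}$. Projecting $\tilde f-f_0$ onto the range of $F$ can only reduce the loss. Hence $n$ times the minimax risk is at least
$$(1-n^{-2/5})\operatorname{tr}\big[F(\mathcal J+F^*\mathcal IF)^{-1}F^*\big].\tag{6.9}$$

Put $L:=\mathrm{Id}+F^*\mathcal IF$. If $\mathcal E$ were all of $\mathcal H$, then $FL^{-1}F^*$ would equal $\Theta$. By block inversion, restriction to $\mathcal E$ subtracts a nonnegative operator of rank at most 3 that is dominated by $\Theta\le K$. Thus
$$FL^{-1}F^*\le K,\qquad \operatorname{tr}FL^{-1}F^*\ge\operatorname{tr}\Theta-c.$$
Next,
$$(L+\mathcal J-\mathrm{Id})^{-1}\ge L^{-1}-L^{-1}(\mathcal J-\mathrm{Id})L^{-1},$$
and $FL^{-1}$ has bounded norm because $FL^{-2}F^*\le FL^{-1}F^*\le K$. The trace in (6.9) is therefore at least
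$$\operatorname{tr}\Theta-c-c\|\mathcal J-\mathrm{Id}\|_{tr}=\Phi(h)-o(J_+),$$
by Lemmas 3 and 4 and (6.8). Finally, $n^{-2/5}\Phi(h)\le cn^{-2/5}N=o(J_+)$ by (1.3). ∎

The upper bounds rest on the following moment calculation.

**Lemma 5.** *For any working model $p$ we have $\mathbb E_f\psi_k=\mathbb E_fU_k=\langle f,\varphi_k\rangle$ and $\sum_{\mathcal B}\mathbb E_f(A_k^X)^2\le cJ_X$. Moreover,*
$$\sum_k\lambda_k^2\,\mathbb E_f\psi_k^2=\omega d(f)N+\kappa(h)-e(h)+J_+[o(1)+O(\mathrm{dist}(p,f_0))].$$

**Proof.** Uncensored pairs have subdensity $fS$. Hence $\mathbb E_fU_k=\langle f,\varphi_k\rangle$ and $\mathbb E_fU_k^2=\int_R\varphi_k^2f/S$. With $\rho=1/S$, integration by parts gives
$$A_k^X=\Delta\Big\{(1-\Gamma)(\mu_k\rho)(V,W)-\int_0^W\mu_k(V,t)\,\partial_t\rho(V,t)dt\Big\}.$$

Condition on $(X,Y)=(x,y)$ with $x\le1$. On the event $C>x$, the hazard of $D$ on $[0,1]$ is $S\partial_t\rho$. Thus $A_k^X$ is the integral of $\mu_k\rho$ over $[0,y]$ against the compensated counting process of $D$. Its conditional mean is zero, and its conditional second moment is $\int_0^y\mu_k^2\partial_t\rho\,dt$. Since $U_k$ vanishes unless $\Delta\Gamma=1$, the conditional mean of $U_kA_k^X$ is $-\varphi_k(x,y)\int_0^y\mu_k\partial_t\rho\,dt$.

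Write $|\mu|_f^2:=\int_R\mu^2\bar f\,\partial_t\rho\,dxdt$. Averaging over $(X,Y)$ gives
$$\mathbb E_f(A_k^X)^2=|\mu_k^p|_f^2,\qquad \mathbb E_f\{(A_k^X)^2+2U_kA_k^X\}=|\mu_k^p-\mu_k^f|_f^2-|\mu_k^f|_f^2.\tag{6.10}$$

The function $\mu_{ij}^p(x,t)$ is $\varphi_i(x)$ times the $j$th Fourier coefficient of
$$y\mapsto\frac{p(x,y)I(y>t)}{\int_t^1p(x,y')dy'+\tau_X(x)}.$$
The denominator is at least $\epsilon$. Using $\varphi_i^2\le2$ and Parseval's identity, we obtain
$$\sum_j\sup_i|\mu_{ij}^p-\mu_{ij}^{p'}|_f^2\le c\,\mathrm{dist}^2(p,p'),\qquad \sup_i|\mu_{ij}^{f_0}|_f\le x_j,\tag{6.11}$$
where $(x_j)$ is a fixed square-summable sequence. This proves the bound on $\sum_{\mathcal B}\mathbb E_f(A_k^X)^2$.

Now $|\mu_k^{f_0}|_{f_0}^2=(G_X)_{kk}$ and $|\bar f/\bar f_0-1|\le\delta_n$. Therefore (6.3), (6.10) and (6.11) yield
$$\sum_k\lambda_k^2\,\mathbb E_f\{(A_k^X)^2+2U_kA_k^X\}=-J_X[w_Xe_X+o(1)+O(\mathrm{dist}(p,f_0))].$$
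The mirror relation also holds. By the Cauchy–Schwarz inequality, (6.11) and (6.1),
$$\sum_{\mathcal B}|\mathbb E_fA_k^XA_k^Y|\le N^{1/2}[o(1)+c\,\mathrm{dist}(p,f_0)].$$
Adding (6.2) completes the proof. ∎

**Proof of Theorem 2.** Condition on the pilot sample and put $h:=h_n(\tilde d)$. The squared bias of either estimator is
$$\sum_kb_k^2\langle f-f_0,\varphi_k\rangle^2\le Qh^2.$$
The integrated variance of $\tilde f$ is at most $(n-n_0)^{-1}\sum\lambda_k^2\mathbb E_f\psi_k^2$. By (1.3), we have $n^{-1/2}N=o(J_+)$, so $n-n_0$ may be replaced by $n$. Lemma 5 then bounds the conditional MISE by
$$Qh^2+n^{-1}[\omega d(f)N+\kappa(h)-e(h)+o(J_+)].\tag{6.12}$$
For $\tilde f^u$, relation (6.2) gives the same bound without $e(h)$.

Since (1.2) is a minimum,
$$Qh^2+\omega d(f)N/n=P[d(f)/n]^\alpha\big[1+O((\tilde d-d(f))^2)\big].$$
Here $\mathbb E_f(\tilde d-d(f))^2\le cn^{-1/2}=o(1/J_-)$. Also $\mathbb E_f|\tilde d-d_0|\to0$, so the expectations of $\kappa(h)$ and $e(h)$ are within $o(J_+)$ of their values at $h_n$. Average (6.12), multiply by $[d_0/d(f)]^\alpha$, and compare with Theorem 1. ∎

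**Proof of Corollary 1.** Take $n'=n(1+t)$ subjects with $0\le t=O(1/J_-)$. Theorems 1 and 2 apply to this sample size and the class $\mathcal F_n$, because $\delta_n\ge(n')^{-1/5}$. By (1.2), the minimax risk based on their uncensored pairs is
$$\mathcal R_n+n^{-1}[e(h_n)-t\omega d_0N+o(J_+)].$$
This risk is nonincreasing in $n'$. It therefore reaches $\mathcal R_n$ at $t=e(h_n)/(\omega d_0N)+o(1/J_-)$, which is (3.2). ∎

**Proof of Theorem 3.** *The estimate of $1/S$.* Integrate the derivative of $-\ln S$ from $(0,0)$ to $(x,0)$ and then to $(x,y)$. This shows that $-\ln S(x,y)$ is the mean of a summand of (4.1) when $\hat S^{V,W}$ is replaced by the true survival function of $(V,W)$. That function exceeds $3\epsilon/2$ on $R$.

Given $Z_l$, the empirical survival function has bias and variance $O(1/r)$. The map $t\mapsto1/\max(\epsilon,t)$ differs from its tangent at any $t_0\ge3\epsilon/2$ by at most $c(t-t_0)^2$. Hence $\hat H$ has bias $O(1/r)$.

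Changing one observation changes $\hat H$ by at most $c/r$, so its variance is $O(1/r)$ by the Efron–Stein inequality. Since $0\le\hat H\le2/\epsilon$, the error $\eta:=\hat\rho-1/S$ satisfies, uniformly on $R$,
$$|\mathbb E\eta|\le c/r,\qquad \mathbb E\eta^2\le c/r,\qquad\text{and one observation changes }\eta\text{ by at most }c/r.\tag{6.13}$$
It follows that $\mathbb E_f(\hat d-d(f))^2\le cn^{-1/2}$. It also follows that $\mathbb E_f\,\mathrm{dist}(p,f_0)\to0$, because the number of bins is polylogarithmic and bin averages of a bounded function converge in $L_2$. From now on we condition on the pilot sample.

*The estimator with known $S$.* Let $\check f$ be $\hat f$ with $1/S$ in place of each $\hat\rho_{(l)}$. At most $cN^{1/2}$ indices have $\hat\lambda_k\ne\lambda_k$, and for them $b_k\le h^{1/2}$. The $\psi_k$ are uniformly bounded. Thus the change of weights adds $o(J_+/n)$ to the variance bound.

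The smoothness of the pivot gives
$$\sum_k(1-\hat\lambda_k)^2\langle f_0,\varphi_k\rangle^2\le h^4\sum_{a_k>1/h}a_k^3\langle f_0,\varphi_k\rangle^2=o(h^4).$$
The squared bias of $\check f$ is therefore at most $Qh^2+o(h^3)$, and $h^3\le cJ_+/n$. So (6.12) holds for $\check f$, with the additional term $cJ_+\mathrm{dist}(p,f_0)/n$. Averaging over the pilot as in Theorem 2 gives the asserted upper bound for $\check f$.

*Replacement of $S$.* It remains to prove that
$$\mathbb E\|\hat f-f\|^2\le\mathbb E\|\check f-f\|^2+o(J_+/n).\tag{6.14}$$
Definition (3.1) is linear in $\rho$ and in the test function $\varphi_k$. For a bounded $\eta$ and a general test function $\varphi$, it gives
$$|\mathbb E_f\psi_\varphi[\eta]|\le c\sup|\eta|\int_R|\varphi|.$$
Here we used the boundedness of the marginal densities. Hence $\mathbb E_f\psi_k[\eta]=\langle\zeta,\varphi_k\rangle$, where $\zeta$ depends linearly on $\eta$ and $\|\zeta\|_\infty\le c\sup|\eta|$.

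Let $\zeta_1,\zeta_2$ correspond to the errors $\eta$ computed from the two parts of the sample. By (6.13) and the Efron–Stein inequality, each of them satisfies
$$\|\mathbb E\zeta\|_\infty\le c/n,\qquad \|\mathbb E(\zeta\mid Z_l)-\mathbb E\zeta\|_\infty\le c/n,\qquad \mathbb E\|\zeta\|^2\le c/n.\tag{6.15}$$
Let $\hat\Lambda$ be diagonal with entries $\hat\lambda_k$, and write
$$\hat f-\check f=\tfrac12\hat\Lambda(\zeta_1+\zeta_2)+\Xi.$$
The remainder $\Xi$ consists of two sample means, each centered conditionally on the other part. By (6.13), $\mathbb E\psi_k^2[\eta](Z)\le c/n$ when $Z$ is independent of $\eta$. Therefore $\mathbb E\|\Xi\|^2\le cN/n^2$.

Since $\mathbb E\|\check f-f\|^2\le cN/n$, we obtain
$$\mathbb E\|\hat f-\check f\|^2\le c/n,\qquad |\mathbb E\langle\check f-f,\Xi\rangle|\le cNn^{-3/2}=o(J_+/n).$$

For the last cross term, note that $\hat\Lambda\check f$ is the sample mean of $\Psi(Z_l)$, where $\Psi(Z):=\sum_k\hat\lambda_k^2\psi_k(Z)\varphi_k$. Write $\zeta=\mathbb E\zeta+(\zeta-\mathbb E\zeta)$ and condition each summand on its own $Z_l$. Then (6.15) gives
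$$|\mathbb E\langle\check f-f,\hat\Lambda\zeta\rangle|\le cn^{-1}\Big[1+\mathbb E\int_R|\Psi(Z)|\Big].\tag{6.16}$$

We claim that the last expectation is $O(J_+^{1/2})$. For the parts $A_k^X$ and $A_k^Y$ of $\psi_k$ this follows from Lemma 5. In the part $U_k$, replacing $\hat\lambda_k$ by $\lambda_k$ costs $O(N^{1/4})$ in $L_2$. What remains is a bounded multiple of a sum of four translates of
$$\mathcal K(z):=\sum_{k\in\mathbb Z^2}\lambda_k^2\cos(\pi k\cdot z).$$
Neighboring coefficients differ by at most $c/J_-$. Parseval's identity on $[-1,1]^2$ then gives $\int\mathcal K^2\le cN$ and $\int|z|^2\mathcal K^2\le cN/J_-^2$. Split the domain at $|z|=J_-^{-1/2}$ and apply the Cauchy–Schwarz inequality to get
$$\int|\mathcal K|\le c(N/J_-)^{1/2}=cJ_+^{1/2}.$$
This proves the claim, so (6.16) is $o(J_+/n)$ and (6.14) holds. The matching lower bound is (2.4). ∎

## References

[1] Allard, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

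[2] Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4** 259–273.

[3] Dalalyan, A., Golubev, G. and Tsybakov, A. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34** 169–201.

[4] Efromovich, S. (2022). Nonparametric bivariate density estimation for censored lifetimes. *Ann. Statist.* **50** 2767–2792.

[5] Efromovich, S. (2024). On aggregation of uncensored and censored observations. *Math. Methods Statist.* **33**.

[6] Efromovich, S. and Pinsker, M. (1982). Estimation of a square integrable probability density of a random variable. *Problems Inform. Transmission* **18**.

[7] Efron, B. and Johnstone, I. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* **18** 38–62.

[8] Ertefaie, A., Li, Y. and van der Laan, M. (2026). Nonparametric estimation of the bivariate survival function under right censoring. arXiv:2612.23427.

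[9] Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[10] Golubev, G. and Levit, B. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* **5** 1–31.

[11] Hodges, J. and Lehmann, E. (1970). Deficiency. *Ann. Math. Statist.* **41** 783–801.

[12] Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

[13] Robins, J. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues* 297–331. Birkhäuser, Boston.

[14] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

[15] van der Laan, M. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.* **24** 596–627.
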